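\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\val}{\mathsf{val}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\lead}{\mathsf{lead}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\eps}{\varepsilon}

\title{A Superpolynomial Lower Bound for Stable Inner Point\\
Approaches to Solving Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective improvement solves a discounted payoff game by minimising an error
over a fixed polyhedron with one inequation per edge. Dell'Erba, Dumas, and
Schewe have asked whether it can be turned into an inner point method, in the
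hope of a polynomial bound. Although these games are now known to be tractable,
we show that no \emph{stable} inner point method has such a bound. Stable means
that the bound survives a tiny relative disturbance of the slacks after every
step, as bounds proved with Karmarkar's potential do.

We construct games with $n$ vertices, numbers of $O(\log^2 n)$ bits, and a
parameter $N=n^{\Theta(\log\log n)}$. Consider any method that starts with all
slacks at least $1$ and retains a $1/N$ fraction of each slack in each step.
Relative disturbances of size $1/N$ keep it from converging for $N$ steps,
whatever objectives, barriers, memory, and computing power it uses. For exact
arithmetic, it follows that no potential function of polynomial range that is
polynomially Lipschitz in the logarithms of the slacks can guarantee an inverse
polynomial decrease by such a step from every inner point. One-player games do
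have such a potential.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about solving discounted payoff games from the inside of a
polyhedron. In these games, a maximiser and a minimiser move a token through a
weighted graph and compete over the discounted sum of the weights it collects.
Parity games and mean-payoff games reduce to them~\cite{Jur98,ZP96}. The
difficult instances are those with a large \emph{horizon} $h=1/(1-\lambda)$,
where $\lambda$ is the discount factor, as an efficient algorithm has to be
polynomial in $\log h$.

Each edge of a game gives a linear inequation that the values satisfy.
Kozachinskiy~\cite{Koz21} runs a value iteration on the boundary of the
resulting polyhedron. The objective improvement approach of Dell'Erba, Dumas,
and Schewe~\cite{DDS26} moves between its corners. It reduces a sum of slacks,
called \emph{offsets}, with one edge for each vertex. They close by asking
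whether their approach can be turned into an inner point method in the sense of
Karmarkar~\cite{Kar84}, as a step towards tractability.

This hope has a history. Discounted games can be written as P-matrix linear
complementarity problems~\cite{JS08}, for which there are potential reduction
and path-following methods~\cite{KMY92,KMNY91}. Hansen and
Ibsen-Jensen~\cite{HI13} showed that the parameters in the analyses of these
methods grow polynomially with $h$. They left open whether other inner point
methods do better, and expressed the belief that such methods are the key to the
problem. Ma, V\'egh, and Vladu~\cite{MVV26} have since reduced the dependence on
$h$ from quadratic to linear, and E.-Nagy and V\'egh~\cite{EV26} have studied
what rescaling can gain.

Tractability was settled in 2026 by different means. A recursive search of
OpenAI~\cite{OAI26} approximates fixed points of contractions in the maximum
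norm in polynomial time; see~\cite{Com26,LXF26} for strongly polynomial bounds
for deterministic games. The exponents are large: Comin~\cite{Com26} obtains
$58.7$ for mean-payoff games. A method in Karmarkar's style therefore remains
attractive.

Tractability also means that the question has to be asked with care. One can now
compute the values first and then approach them along a straight line through
the interior. What sets the classic inner point methods apart from this is that
their progress depends only on the \emph{relative} size of the slacks.
Karmarkar's potential barely moves when each slack is multiplied by a factor
close to $1$, and fast algorithms for linear programming exploit tolerance of
this kind~\cite{LS14,CLS19}. We call a method \emph{stable} if its bound on the
number of steps survives such disturbances.

Our contribution is to show that no stable inner point method solves discounted
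payoff games in polynomially many steps. We construct games with $n$ vertices,
$O(n)$ edges, and numbers of $O(\log^2 n)$ bits. There is an
$N=n^{\Theta(\log\log n)}$ for which the following holds, where a step is any
move that retains at least a $1/N$ fraction of each offset.
\begin{enumerate}
\item Suppose that each offset may be multiplied by a factor between $1-1/N$ and
$1+1/N$ after each step. From every starting point with offsets at least $1$,
every method can be kept at an error of at least $1/h$ for $N$ steps
(Theorem~\ref{thm:main}). The method may choose its objectives, barriers, and
scalings adaptively, with unlimited memory and computing power.
\item Let $\Phi$ be any function that is $C$-Lipschitz in the logarithms of the
offsets, and that can drop by at most $T$ from such a starting point while the
error is at least $1/h$. Then one of our games has an inner point with error at
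least $1/h$ from which no step lowers $\Phi$ by more than $(T+2C)/N$
(Theorem~\ref{thm:potential}). This statement involves no disturbance.
\end{enumerate}
The disturbance in (1) can be made as small as we like, at a cost of
$O(\log(1/\eps))$ additional bits for size $\eps$. Both statements fail for
one-player games.

The earlier lower bounds we know of address particular algorithms or particular
paths. For games, they include those for Lemke's algorithm~\cite{FJS10} and for
symmetric strategy improvement~\cite{DLM24}. For linear programs, following the
central path of a self-concordant barrier is not \emph{strongly}
polynomial~\cite{ABGJ18,AGV22}. We refer to no path or barrier, and exclude even
weakly polynomial bounds. In covering a whole technique, our result is closer in
spirit to the lower bound on universal trees~\cite{CDFJLP19}.

Our proof borrows two general ideas. One is an adversary who may revise what the
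opponent has forgotten, as in games for resolution proofs~\cite{Pud00,AD08}. The
other is to force nested binary searches, as in the lower bound for Tarski fixed
points~\cite{EPRY20}.

\subsection*{Organisation of the Paper}
Section~\ref{sec:prelims} introduces the games and our model of inner point
methods, and Section~\ref{sec:outline} explains the idea with a small example.
Section~\ref{sec:switch} gives the combinatorial core of the argument, an
abstract game about switches. Section~\ref{sec:games} realises it in discounted
payoff games and proves the lower bound. Section~\ref{sec:potential} draws the
consequence for potential functions, and Section~\ref{sec:discuss} discusses the
scope of the results.

\section{Preliminaries}\label{sec:prelims}

A \emph{discounted payoff game} consists of a finite directed graph $(V,E)$
without sinks, a partition of $V$ into $V_{\max}$ and $V_{\min}$, weights
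$w\colon E\to\mathbb R$, and a discount factor $\lambda\in[0,1)$. A uniform
discount factor suffices for our purposes. We write $n=|V|$, $m=|E|$, and
$h=1/(1-\lambda)$. A play $e_0e_1\ldots$ is an infinite path, whose edges are
chosen by the owners of their sources. Its outcome is $\sum_i\lambda^i w(e_i)$.

A \emph{valuation} is a function $x\colon V\to\mathbb R$. Let $F(x)(v)$ be the
maximum, for $v\in V_{\max}$, or the minimum, for $v\in V_{\min}$, of
$w(v,v')+\lambda x(v')$ over the edges $(v,v')$. The operator $F$ is monotone
and is a $\lambda$-contraction in the maximum norm $\|\cdot\|$. Its fixed point
is the \emph{value} $\val^w$ of the game~\cite{ZP96}. In particular, $F(x)\ge x$
implies $\val^w\ge x$, and $F(x)\le x$ implies $\val^w\le x$.

Following~\cite{DDS26}, the \emph{offset} of an edge $e=(v,v')$ is
\[
s^w_e(x)=\begin{cases}
x(v)-w(e)-\lambda x(v') & \text{if } v\in V_{\max},\\
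w(e)+\lambda x(v')-x(v) & \text{if } v\in V_{\min}.
\end{cases}
\]
The polyhedron of the game consists of the valuations whose offsets are all
non-negative. We call $x$ an \emph{inner point} if they are all positive. Its
\emph{error} is
\[
\err^w(x)=\sum_{v\in V}\ \min_{e=(v,v')\in E} s^w_e(x).
\]
This is the objective of~\cite{DDS26} for the best choice of a joint strategy.
The summand for $v$ equals $|F(x)(v)-x(v)|$, so every inner point satisfies
\begin{equation}\label{eq:errdist}
\frac{\|x-\val^w\|}{h}\ \le\ \err^w(x)\ \le\ 2n\,\|x-\val^w\| .
\end{equation}

A \emph{cold start} is a valuation whose offsets are all at least $1$. Cold
starts are easy to find: assign $h(\|w\|+1)$ to the vertices of the maximiser
and $-h(\|w\|+1)$ to those of the minimiser.

\subsection{Inner point methods}

Inner point methods do not step all the way to the boundary. For
$0<\eps\le\frac12$, an \emph{$\eps$-step} leads from an inner point $x$ to any
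valuation $x'$ with $s^w_e(x')\ge\eps\, s^w_e(x)$ for all edges $e$. We put no
other restriction on its direction or length.

\begin{defi}[Disturbed Run]\label{def:run}
An \emph{$\eps$-disturbed run} starts with weights $w_0$ and an inner point
$x_0$. In each round $t=1,2,\ldots$,
\begin{enumerate}
\item the method takes an $\eps$-step from $x_{t-1}$ to some $x_t$, with respect
to $w_{t-1}$; then
\item an adversary chooses weights $w_t$ with
$|w_t(e)-w_{t-1}(e)|\le\eps\, s_e^{w_{t-1}}(x_t)$ for all edges $e$.
\end{enumerate}
The \emph{error in round $t$} is $\err^{w_t}(x_t)$.
\end{defi}

Thus, the adversary multiplies each offset by a factor in $[1-\eps,1+\eps]$. A
\emph{method} is any rule for choosing the steps. It knows the current weights
exactly, may remember the whole run, and need not be computable.

\begin{defi}[Stable Polynomial Method]\label{def:stable}
A method is \emph{stable and polynomial} if there is a polynomial $q\ge2$ with
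the following property. Given a game and a cold start of total encoding length
$L$, the method reaches an error below $1/h$ within $q(L)$ rounds of every
$1/q(L)$-disturbed run.
\end{defi}

An error below $1/h$ is a modest goal. By~\eqref{eq:errdist}, it guarantees the
values up to an additive constant of $1$.

\section{Outline and Motivating Example}\label{sec:outline}

Consider a maximiser vertex $v$ and a minimiser vertex $\bar v$, with only the
two edges $e=(v,\bar v)$ and $e'=(\bar v,v)$. A short calculation gives
\begin{equation}\label{eq:example}
x(v)-\val^w(v)=\frac{s^w_e(x)-\lambda\, s^w_{e'}(x)}{1-\lambda^2}.
\end{equation}
The offsets of the two players enter with opposite signs. If both are $1$ and
$h$ is much larger than $1/\eps$, a single disturbance can put the value far
above $x(v)$ or far below it. The sign of the cycle is safe from the adversary
only while the method keeps both offsets tiny. Once one of them grows, the sign
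can be revised.

In this example, the method simply keeps both offsets tiny. In our games, many
such cycles pass through each of certain vertices, called \emph{sites}. Each
cycle is guarded by a \emph{switch}, and its offsets can be tiny only if the
difference between two sites lies on one side of a threshold. No inner point
keeps all cycles safe.

Recall that the values could be far above or far below the current point. We
make the answer depend on the comparison of two hidden thresholds. The method can
look for them by binary search, which takes about $k$ probes if there are
$2^{\Theta(k)}$ candidates. Each probe requires it to solve a smaller game of the
same kind. The point of the construction is that all $k$ probes share the same
four smaller games: wherever the method stands, the adversary can wipe two of
them clean and use them again. Each level of the recursion thus multiplies the
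number of sites by $4$ and the number of steps by $k$. We use $k$ levels.

\subsection{Comparison with one-player games}\label{ssec:oneplayer}

The cancellation in~\eqref{eq:example} needs two players. Suppose that all
vertices belong to the maximiser. Along every play from $v$, the sum
$\sum_i\lambda^i s^w_{e_i}(x)$ telescopes to $x(v)$ minus the outcome. For an
inner point $x$, we thus have
\[
\Delta:=\|x-\val^w\|=\max_{v\in V}\ \min_{e_0e_1\ldots\text{ from }v}\
\sum_i\lambda^i s^w_{e_i}(x).
\]
This expression is monotone and positively homogeneous in the offsets, so a
disturbance multiplies $\Delta$ by at most $1+\eps\le\frac32$. Moving halfway to
$\val^w$, which can be found by linear programming, is a $\frac12$-step that
halves $\Delta$. Together with~\eqref{eq:errdist}, this gives the following.

\begin{obs}\label{obs:oneplayer}
One-player games have a stable polynomial method. Moreover, $\ln\Delta$ is
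$1$-Lipschitz in the logarithms of the offsets, and from every inner point there
is a $\frac12$-step that lowers it by $\ln 2$.
\end{obs}

With two players, moving halfway to the value is still a $\frac12$-step that
halves $\Delta$, and it can now be computed in polynomial
time~\cite{OAI26,LXF26}. Without disturbances, there is therefore no lower bound
to prove.

\section{The Switch Game}\label{sec:switch}

In this section, we describe the strategy of the adversary without reference to
weights or discounting. We fix an integer $k\ge2$ and put $K=8^k$.

\subsection{Switches and signs}

Take a complete binary tree of height $2k$. Its leaves, which have height $0$,
are the \emph{sites}. Its other nodes are \emph{forks}. The sites of a node are
the leaves of its subtree.

A \emph{position} $c$ assigns a real number $c(X)$ to each fork $X$. It is a
\emph{cell} if all these numbers lie in $(\mathbb Z+\frac12)\cap[-K,K]$. For a
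node $Y$ with parent $X$, we put $\lead_c(Y)=c(X)$ if $Y$ is the left child, and
$\lead_c(Y)=-c(X)$ if it is the right child.

A \emph{switch} is a triple $(Y,\kappa,i)$ that consists of a non-root node $Y$,
a \emph{type} $\kappa\in\{+1,-1\}$, and an integer $i\in[-K,K]$. At a position
$c$, it is
\[
\text{\emph{on} if }\ \kappa\,(i-\lead_c(Y))\ge\tfrac12,
\qquad\text{and \emph{off} if }\ \kappa\,(i-\lead_c(Y))\le-\tfrac12 .
\]
In a cell, every switch is either on or off.

Each site of $Y$ has its own \emph{copy} of the switch $(Y,\kappa,i)$. In
addition, each site has two \emph{default} copies, one of each type, which are
always on. Each copy $o$ has a \emph{priority} $\pr(o)\in\mathbb N$. Initially,
positive copies have priority $0$ and negative copies have priority $1$. The
priority of a negative default never changes. To \emph{promote} a copy is to set
its priority to one more than the highest priority at its site.

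Given a cell and a site $v$, let $\alpha_v$ and $\beta_v$ be the highest
priorities of a positive and of a negative copy at $v$ that is on. The site has
\emph{sign} $\kappa$ in this cell if $\kappa(\alpha_v-\beta_v)\ge1$. Promoting a
copy of type $\kappa$ thus gives its site the sign $\kappa$ in all cells where
the copy is on, and changes nothing in the cells where it is off.

The \emph{switch game} is played in rounds $t=0,1,\ldots$. In round $t$, the
opponent shows $c_t$, which is a position or a \emph{blank}. The following
changes are \emph{permitted at} $c_t$:
\begin{itemize}
\item at a position, promoting a copy that is off there;
\item at a blank, promoting any positive copy or setting its priority to $0$.
\end{itemize}
In round $t\ge1$, having seen $c_t$, the adversary may make any changes that are
permitted at $c_{t-1}$ or at $c_t$.

A \emph{context} for a node $Y$ is the restriction of a cell to the proper
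ancestors of $Y$. The root has only the empty context. The signs of the sites of
$Y$ depend only on the context and on the values at the forks in the subtree
of~$Y$.

\begin{defi}[Open and Resettable Nodes]\label{def:open}
Let $\Omega$ be a set of contexts for $Y$, and let $c$ be a position or a blank.
\begin{itemize}
\item $Y$ \emph{has sign $\kappa$ on $\Omega$} if every context in $\Omega$
extends to a cell in which all sites of $Y$ have sign $\kappa$.
\item $Y$ is \emph{open on $\Omega$ at $c$} if, for each $\kappa$, there are
changes permitted at $c$ after which $Y$ has sign $\kappa$ on $\Omega$. Making
them is called \emph{closing $Y$ with $\kappa$}.
\item $Y$ \emph{can be reset on $\Omega$ at $c$} if, for each assignment of
signs to its sites, there are changes permitted at $c$ after which the sites have
these signs in every cell whose context is in $\Omega$.
\end{itemize}
In the last two items, the changes may only concern sites of $Y$, and may promote
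at most one copy per site.
\end{defi}

A node that can be reset is open. There are two sources of resets.

\begin{obs}\label{obs:reset}
\emph{(a)} The root can be reset at a blank.
\emph{(b)} Suppose that all sites of $Y$ have copies of a positive and a negative
switch that are both off at $c$, and both on in every context in $\Omega$. Then
$Y$ can be reset on $\Omega$ at $c$.
\end{obs}

\begin{proof}
For (a), a site gets sign $+1$ by promoting its positive default, and sign $-1$
by setting all of its positive priorities to $0$. For (b), promote at each site
the copy of the desired type.
\end{proof}

\subsection{Dodging}

All our intervals have integer end points and lie in $[-K,K]$. When an interval
is used in a set of contexts, it stands for its points in $\mathbb Z+\frac12$.

Let $X$ be a fork, $c$ a position, and $I$ an interval whose length is a positive
multiple of $4$. To \emph{dodge} $c(X)$ in $I$ is to select the first or the last
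quarter of $I$, whichever is further from $c(X)$. The selected quarter $I'$ has
distance at least $1$ from $c(X)$.

\begin{obs}\label{obs:dodge}
The children of $X$ can be named the \emph{$(+1)$-child} and the
\emph{$(-1)$-child} for $I'$ such that the following holds for all integers
$i\in I'$. The $\kappa$-child has a switch of type $\kappa$ that is off at $c$,
and is on in exactly those cells whose value at $X$ lies beyond $i$, as seen from
$c(X)$.
\end{obs}

\begin{proof}
Let $X_0$ and $X_1$ be the left and the right child. If $c(X)$ lies below $I'$,
take the switches $(X_0,-1,i)$ and $(X_1,+1,-i)$. If it lies above $I'$, take
$(X_0,+1,i)$ and $(X_1,-1,-i)$.
\end{proof}

For the end point $i$ of $I'$ that is nearer to $c(X)$, we call this switch the
\emph{entry switch} of the child. It is off at $c$ and on throughout $I'$.

\subsection{Keeping a node open}

The following lemma is the heart of the paper. It makes no assumption on the
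initial priorities, which is what allows subtrees to be reused.

\begin{lem}\label{lem:open}
Let $Y$ be a node of height $2d$ and $\Omega$ a set of contexts for $Y$. Suppose
that $Y$ can be reset on $\Omega$ at $c_t$, or that $d\ge1$ and $Y$ can be reset
on $\Omega$ at $c_{t-1}$. As long as the opponent shows positions from round $t$
on, the adversary can ensure that, at the end of each round $r$ with
$t\le r<t+k^d$, the node $Y$ is open on $\Omega$ at $c_r$. For this, he changes
priorities only at sites of $Y$, and promotes at most $2d$ copies per site and
round.
\end{lem}

\begin{proof}
We use induction on $d$. For $d=0$, the only round is $t$, and $Y$ is open at
$c_t$ because it can be reset there.

Let $d\ge1$. The adversary plays $k$ \emph{phases} of $k^{d-1}$ rounds each. He
maintains an interval $J$ for the fork $Y$, and an interval $W_A$ for each of the
two children $A$ of $Y$. Initially, all three are $[-K,K]$. In the first round of
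a phase, with the opponent at position $c$, he does the following.

\medskip\noindent
\emph{Step 1.} He replaces $J$ by the quarter obtained by dodging $c(Y)$ in $J$.
For each child $A$ of $Y$, he defines $\kappa_A$ such that $A$ is the
$(-\kappa_A)$-child for the new $J$.

\medskip\noindent
\emph{Step 2.} For each child $A$, he establishes that
\begin{equation}\label{eq:inv}
\text{both children of $A$ have sign $\kappa_A$ on } \Omega\times J\times W_A .
\end{equation}
In the first phase, he resets $Y$ so that all sites of $A$ have sign $\kappa_A$.
We treat the later phases below.

\medskip\noindent
\emph{Step 3.} For each child $A$, he dodges $c(A)$ in $W_A$ and obtains a
quarter $W'_A$. Let $G_A$ be the $\kappa_A$-child of $A$ for $W'_A$, and let
$R_A$ be the $(-\kappa_A)$-child. He splits $W'_A$ at its midpoint into the half
$W_A^{\kappa_A}$ that is nearer to $c(A)$ and the half $W_A^{-\kappa_A}$ that is
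further away.

By Observation~\ref{obs:dodge}, $R_A$ has a switch of type $-\kappa_A$ that is
off at $c$, off throughout the near half, and on throughout the far half. He
promotes its copies at all sites of $R_A$. This changes nothing on the near half,
so~\eqref{eq:inv} gives
\begin{equation}\label{eq:wall}
R_A\text{ has sign $\kappa$ on }\Omega\times J\times W_A^{\kappa},
\quad\text{for both }\kappa\in\{+1,-1\}.
\end{equation}

\noindent
\emph{Step 4.} The sites of $G_A$ have copies of the entry switch of $G_A$ for
$W'_A$, which has type $\kappa_A$. They also have copies of the entry switch of
$A$ for $J$, which has type $-\kappa_A$. By Observation~\ref{obs:reset}(b), $G_A$
can be reset on $\Omega\times J\times W'_A$ at $c$. It has height $2(d-1)$. Using
the induction hypothesis, the adversary keeps $G_A$ open on this set in all
$k^{d-1}$ rounds of the phase. He does so for both children $A$ at once; the two
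strategies concern disjoint sets of sites.

\medskip
Consider the end of any round of the phase, and any sign $\kappa$. The adversary
can close $G_A$ with $\kappa$ by changes that are permitted at the position of
this round. The priorities at $R_A$ have not changed since Step~3. Hence,
by~\eqref{eq:wall}, after closing $G_A$ with $\kappa$,
\begin{equation}\label{eq:close}
\text{both children of $A$ have sign $\kappa$ on }
\Omega\times J\times W_A^{\kappa}.
\end{equation}
We use this twice.

First, it shows that $Y$ is open. Close both nodes $G_A$ with the same $\kappa$.
Given a context in $\Omega$, choose any value in $J$ for $Y$, and any value in
$W_A^\kappa$ for each $A$. By~\eqref{eq:close}, this extends to each of the four
disjoint subtrees below so that all sites have sign $\kappa$.

Second, it provides Step~2 of the next phase. Having seen the new position and
carried out Step~1, the adversary closes the node $G_A$ of the old phase with the
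new sign $\kappa_A$. These changes are permitted at the position of the previous
round, so he may make them. He then replaces $W_A$ by the half of the old $W'_A$
that belongs to this sign. As the new $J$ is contained in the old one,
\eqref{eq:close} implies~\eqref{eq:inv}.

The intervals start with length $2\cdot8^k$. Each phase divides the length of $J$
by $4$ and that of $W_A$ by $8$, so all quarters and halves in the $k$ phases
have integer end points. Finally, in each round, a site receives at most one
promotion in Step~2, followed by at most one in Step~3 or at most $2(d-1)$ in
Step~4. This is at most $2d$ in total.
\end{proof}

\begin{cor}\label{cor:open}
Let $c_0$ be a blank. The adversary can ensure that the root is open at $c_t$ at
the end of each round $t=0,1,\ldots,k^k$. All priorities stay at most
$P:=4k^{k+1}$, even after closing the root.
\end{cor}

\begin{proof}
At a blank, the root can be reset and is therefore open. Whenever a blank is
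followed by a position, the adversary starts the strategy of Lemma~\ref{lem:open}
afresh, with $d=k$, and follows it until the next blank. A strategy that starts
in a round $t\ge1$ lasts until round $t+k^k-1\ge k^k$. Each promotion raises the
highest priority at a site by one, so no priority exceeds $2+2k\cdot k^k\le P$.
\end{proof}

\section{From Switches to Discounted Payoff Games}\label{sec:games}

We now realise the switch game inside the polyhedron of a discounted payoff game.
We need three things, which the next three subsections provide:
\begin{enumerate}
\item a game in which each priority is the tiny weight of one edge;
\item a proof that this edge has a large offset when the copy is off; and
\item a proof that the sign of the root determines the sign of the values.
\end{enumerate}

\subsection{The games}

Fix $k\ge2$ and $0<\eps\le\frac12$ such that $1/\eps$ is an integer. We put
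\[
u_j=(16K)^j,\qquad U=u_{2k+1},\qquad \tau=\frac{\eps^2}{P},\qquad
h=\frac{4U}{\tau},\qquad \lambda=1-\frac1h .
\]
The number $u_j$ is the unit of length for forks of height $j$.

Let $\first(X)$ be the leftmost site of a node $X$. Consider a copy $o$ of a
switch $(Y,\kappa,i)$, where the parent of $Y$ has height $j$. Its
\emph{threshold} is $\theta_o=i\,u_j$, and its \emph{partner} is
$b_o=\first(Y')$, where $Y'$ is the sibling of $Y$. Note that
$|\theta_o|\le Ku_{2k}=U/16$.

Each site $v$ is a maximiser vertex, and is accompanied by a minimiser vertex
$\bar v$. Each copy other than the defaults is a vertex, too. It belongs to the
minimiser if it is positive, and to the maximiser if it is negative. The edges
for a site $v$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
 & edge & weight\\ \hline
positive default $o$ & $(v,\bar v)^*$ & $\tau\,\pr(o)$\\
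negative default & $(\bar v,v)$ & $-\tau$\\
self-loop & $(v,v)$ & $-1$\\ \hline
other positive copy $o$ & $(v,o)^*$ & $\tau\,\pr(o)$\\
 & $(o,\bar v)$ & $0$\\
 & $(o,b_o)$ & $\theta_o$\\ \hline
other negative copy $o$ & $(\bar v,o)$ & $0$\\
 & $(o,v)^*$ & $-\tau\,\pr(o)$\\
 & $(o,b_o)$ & $\theta_o$
\end{tabular}
\end{center}
The edge marked with a star is the \emph{priority edge} of $o$. Finally, for each
fork of height $j$ with children $X_0$ and $X_1$, there are two \emph{links}: the
edges in both directions between $\first(X_0)$ and $\first(X_1)$, each of weight
$-Ku_j$.

Let $\mathcal F_{k,\eps}$ be the family of all such games with priorities in
$\{0,\ldots,P\}$. They share their graph and discount factor, and differ only in
the weights of the priority edges, by at most $\tau P=\eps^2$. Let
$\mathcal G_{k,\eps}$ be the member with the initial priorities.

\begin{obs}\label{obs:size}
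These games have $n=4^k\bigl(2+4k(2K+1)\bigr)=2^{\Theta(k)}$ vertices and at most
$3n$ edges. Their weights and discount factor are rationals of
$O(k^2+\log(1/\eps))$ bits.
\end{obs}

A valuation $x$ defines a position $c_x$. For a fork $X$ of height $j$, with left
child $X_0$ and right child $X_1$, we put
\[
c_x(X)=\frac{x(\first(X_0))-x(\first(X_1))}{u_j}.
\]
For a copy $o$ at a site $v$, other than a default, we define its \emph{margin}
as $g_o(x)=x(b_o)+\theta_o-x(v)$.

\begin{lem}\label{lem:margin}
Suppose that $|c_x(X)|\le2K$ for all forks $X$. Let $o$ be a copy of type
$\kappa$ other than a default. If $o$ is on at $c_x$, then $\kappa g_o(x)\ge10$.
If $o$ is off at $c_x$, then $\kappa g_o(x)\le-10$.
\end{lem}

\begin{proof}
Let $o$ be the copy at $v$ of $(Y,\kappa,i)$, where the parent of $Y$ has height
$j$. Summing over the forks on the path from $Y$ to $v$ gives
\[
|x(v)-x(\first(Y))|\ \le\ 2K(u_1+\dots+u_{j-1})\ \le\ 4Ku_{j-1}\ =\ u_j/4 .
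\]
Hence $g_o(x)$ differs from $u_j\,(i-\lead_{c_x}(Y))$ by at most $u_j/4$. The
claim follows, as $u_j/2-u_j/4\ge4K\ge10$.
\end{proof}

\subsection{Permitted changes concern large offsets}

We call an inner point $x$ \emph{far} if $x(v)\ge8h$ for some site $v$. At far
points, discounting distorts the thresholds. They will correspond to blanks.

\begin{lem}\label{lem:offsets}
Let $x$ be an inner point of a game in $\mathcal F_{k,\eps}$.
\begin{enumerate}
\item If $x$ is not far, then the priority edge of each copy that is off at $c_x$
has offset at least $1$.
\item If $x$ is far, then the priority edge of each positive copy has offset at
least $1$.
\end{enumerate}
\end{lem}

\begin{proof}
We use throughout that $\tau\,\pr(o)\le1$ and $U/h\le1/(4P)$.

(1) The self-loops give $x(v)\ge-h$, so $-1\le x(v)/h<8$ for all sites $v$. A
link $(a,b)$ for a fork of height $j$ gives
$x(a)\ge\lambda x(b)-Ku_j\ge x(b)-8-Ku_j$. As there are links in both directions,
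$|c_x(X)|\le2K$ for all forks, and Lemma~\ref{lem:margin} applies. Let $o$ be a
copy at $v$ that is off.

If $o$ is positive, the edge $(o,b_o)$ gives $x(o)\le\theta_o+\lambda x(b_o)$.
The offset of $(v,o)$ is then
\begin{align*}
x(v)-\tau\,\pr(o)-\lambda x(o)
&\ge x(v)-1-\lambda\theta_o-\lambda^2x(b_o)\\
&=-g_o(x)-1+\frac{\theta_o}{h}+(1+\lambda)\frac{x(b_o)}{h}
\ \ge\ 10-1-1-2 .
\end{align*}
If $o$ is negative, the edge $(o,b_o)$ gives $x(o)\ge\theta_o+\lambda x(b_o)$.
The offset of $(o,v)$ is then
\[
x(o)+\tau\,\pr(o)-\lambda x(v)\ \ge\ g_o(x)-\frac{x(b_o)-x(v)}{h}\ \ge\ 10-9 .
\]

(2) Any two sites are joined by at most $4k$ links, and each link $(a,b)$ gives
$x(a)\ge\lambda x(b)-U$. As $\lambda^{4k}\ge\frac12$ and $4kU\le h$, every site
$v$ satisfies $x(v)\ge 8h/2-h=3h$.

The edge $(\bar v,v)$ gives $x(\bar v)\le\lambda x(v)\le x(v)$. For a positive
copy $o$ at $v$ other than the default, the edge $(o,\bar v)$ gives
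$x(o)\le\lambda x(\bar v)\le x(v)$. Every priority edge that leaves $v$ thus has
offset at least $(1-\lambda)x(v)-1\ge2$.
\end{proof}

\subsection{Signs determine values}

\begin{lem}\label{lem:values}
Consider a game in $\mathcal F_{k,\eps}$ with weights $w$. If there is a cell in
which all sites have sign $\kappa$, then $\kappa\cdot\val^w(z)\ge U/2$ for all
vertices $z$.
\end{lem}

\begin{proof}
Let $c$ be such a cell, and let $\alpha_v$ and $\beta_v$ refer to it. We define a
valuation $y$. On the sites, it is determined by $c_y=c$ and by assigning $0$ to
the leftmost site. For a site $v$ and its copies $o$, we then put
\begin{align*}
y(\bar v)&=y(v)-\tau\beta_v-\kappa\tau/2,\\
y(o)&=\min\{y(\bar v),\ y(b_o)+\theta_o\}-\kappa\tau/4
 &&\text{if $o$ is positive},\\
y(o)&=\max\{y(v)-\tau\,\pr(o),\ y(b_o)+\theta_o\}-\kappa\tau/4
 &&\text{if $o$ is negative}.
\end{align*}
Sites satisfy $|y(v)|\le2Ku_{2k}=U/8$, and so $\|y\|\le U/4$.

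Let $F_1$ be defined like $F$, but with $1$ in place of $\lambda$. We claim that
\begin{equation}\label{eq:drift}
\kappa\,\bigl(F_1(y)(z)-y(z)\bigr)\ge\tau/4\quad\text{for all vertices }z.
\end{equation}
For the copies, this holds by definition. For the other vertices we use
Lemma~\ref{lem:margin}, and call $w(z,z')+y(z')$ the \emph{offer} of an edge
$(z,z')$.

At $\bar v$, the default offers $y(v)-\tau$. Any other negative copy $o$ offers
$y(v)-\tau\,\pr(o)-\kappa\tau/4$ if it is on, and at least $y(v)+9$ if it is off.
The lowest offer is therefore within $\tau/4$ of $y(v)-\tau\beta_v$. This
gives~\eqref{eq:drift} for $\bar v$.

At $v$, the default $o$ offers $y(\bar v)+\tau\,\pr(o)$, and any other positive
copy $o$ that is on offers $y(\bar v)+\tau\,\pr(o)-\kappa\tau/4$. The highest of
these offers is within $3\tau/4$ of $y(v)+\tau(\alpha_v-\beta_v)$. The remaining
offers come from copies that are off, from the self-loop, and from links. They
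are all at most $y(v)-1$; for the links, this holds because
$|c(X)|\le K-\frac12$. As $\kappa(\alpha_v-\beta_v)\ge1$, we
obtain~\eqref{eq:drift} for $v$.

Now let $y'=y+3\kappa U/4$. Then $F_1(y')-y'=F_1(y)-y$, and
\[
\|F(y')-F_1(y')\|\le\|y'\|/h\le U/h=\tau/4 .
\]
Hence $\kappa(F(y')-y')\ge0$, which implies
$\kappa\cdot\val^w\ge\kappa y'\ge U/2$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:main}
Let $k\ge2$ and $1/\eps\ge2$ be integers, and let $x_0$ be a cold start for
$\mathcal G_{k,\eps}$. The adversary has a strategy for $\eps$-disturbed runs
from $x_0$ such that, for every method and all $t\le k^k$, the game with weights
$w_t$ belongs to $\mathcal F_{k,\eps}$ and
\[
\err^{w_t}(x_t)\ge1/h .
\]
Moreover, in each of these rounds, one further disturbance could make all values
positive, and another one could make all values negative.
\end{thm}

\begin{proof}
The adversary translates the run into the switch game. He lets $c_t$ be a blank
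if $t=0$ or $x_t$ is far, and puts $c_t=c_{x_t}$ otherwise. He follows the
strategy of Corollary~\ref{cor:open}, and takes $w_t$ to be the weights for the
priorities at the end of round $t$.

We check that this respects Definition~\ref{def:run}. Both $x_{t-1}$ and $x_t$
are inner points for $w_{t-1}$. A change permitted at $c_t$ concerns an edge $e$
with $s_e^{w_{t-1}}(x_t)\ge1$, by Lemma~\ref{lem:offsets}. A change permitted at
$c_{t-1}$ concerns an edge $e$ with $s_e^{w_{t-1}}(x_{t-1})\ge1$, by the same
lemma or, for $t=1$, because $x_0$ is a cold start. As the method has taken an
$\eps$-step, we have $s_e^{w_{t-1}}(x_t)\ge\eps$ in both cases. The weight of $e$
changes by at most $\tau P=\eps^2\le\eps\, s_e^{w_{t-1}}(x_t)$, as required.

Now fix $t\le k^k$. The root is open at $c_t$. Let $w^+$ and $w^-$ be the weights
obtained from $w_t$ by closing it with $+1$ and with $-1$. They differ from $w_t$
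by at most $\eps^2$, and, as above, only on edges with $s_e^{w_t}(x_t)\ge1$. Each
of them is therefore a disturbance of $w_t$ at $x_t$. In particular, $x_t$ is an
inner point for both, and $\err^{w^\pm}(x_t)\le2\,\err^{w_t}(x_t)$.

By Lemma~\ref{lem:values}, $\val^{w^+}\ge U/2$ and $\val^{w^-}\le-U/2$. One of
these two valuations has distance at least $U/2$ from $x_t$.
With~\eqref{eq:errdist}, we conclude that $\err^{w_t}(x_t)\ge U/(4h)\ge1/h$.
\end{proof}

By Observation~\ref{obs:size}, $k^k=n^{\Theta(\log\log n)}$. The choice
$\eps=k^{-k}$ gives numbers of $O(k^2)=O(\log^2n)$ bits. This is the statement
from the introduction, with $N=k^k$.

\begin{cor}\label{cor:nostable}
There is no stable polynomial inner point method for discounted payoff games.
\end{cor}

\begin{proof}
Suppose that there is one, with polynomial $q$, and let $\eps=k^{-k}$. The game
$\mathcal G_{k,\eps}$ and the cold start from Section~\ref{sec:prelims} have
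encoding length $L=2^{O(k)}$, so $q(L)\le k^k$ for large $k$. Then every
$1/q(L)$-step is an $\eps$-step, and every disturbance of size $\eps$ is allowed
in a $1/q(L)$-disturbed run. The adversary of Theorem~\ref{thm:main} thus keeps
the error at least $1/h$ for $q(L)$ rounds, a contradiction.
\end{proof}

\section{Potential Reduction}\label{sec:potential}

A potential reduction method is analysed by showing that, from every inner point,
some step lowers a potential function by a definite amount, and that this
function cannot fall far before the error is small. We now show that such an
analysis cannot give a polynomial bound for any reasonably smooth potential, even
in exact arithmetic.

\begin{defi}[Lipschitz Potential]
For a given graph and discount factor, a \emph{potential} is any function
$\Phi\colon\mathbb R_{>0}^E\to\mathbb R$ of the offsets. It is
\emph{$C$-Lipschitz} if, for all $s$ and $s'$,
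\[
|\Phi(s)-\Phi(s')|\le C\cdot\max_{e\in E}\,|\ln s_e-\ln s'_e| .
\]
\end{defi}

A potential may depend on the graph, the owners, and the discount factor in any
way. It need not be convex or efficiently computable.

\begin{thm}\label{thm:potential}
Let $k\ge2$ and $\eps=k^{-k}$, and let $\Phi$ be a $C$-Lipschitz potential for
the graph of $\mathcal F_{k,\eps}$. Let $s_0$ be the offsets of a cold start for
$\mathcal G_{k,\eps}$. Suppose that $\Phi(s^w(x))\ge\Phi(s_0)-T$ for all games in
$\mathcal F_{k,\eps}$ and all their inner points $x$ with error at least $1/h$.

Then some game in $\mathcal F_{k,\eps}$ has an inner point with error at least
$1/h$ from which no $\eps$-step lowers $\Phi$ by more than $(T+2C)/k^k$.
\end{thm}

\begin{proof}
Suppose not. Consider the method that always takes an $\eps$-step that lowers
$\Phi$ by more than $(T+2C)/k^k$, and run it against the adversary of
Theorem~\ref{thm:main}. For $k^k$ rounds, the games stay in $\mathcal F_{k,\eps}$
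and the error stays at least $1/h$, so such a step is always available.

As $|\ln(1\pm\eps)|\le2\eps$, a disturbance raises $\Phi$ by at most $2C/k^k$.
Each round thus lowers $\Phi$ by more than $T/k^k$. After $k^k$ rounds, $\Phi$ is
below $\Phi(s_0)-T$ at a point with error at least $1/h$, a contradiction.
\end{proof}

If $C$ and $T$ are polynomial in $n$ and $\log h$, they are $2^{O(k)}$ on these
games, and the decrease that can be guaranteed is only
$n^{-\Omega(\log\log n)}$. For one-player games, it is $\ln2$ by
Observation~\ref{obs:oneplayer}.

As an example, take the direct analogue of Karmarkar's potential for objective
improvement,
\[
\Phi=\rho\ln\err-\sum_{e\in E}\ln s_e ,\qquad\rho\ge m .
\]
It is $(\rho+m)$-Lipschitz. In our games, $\|w\|\le U\le h$ and
$\|\val^w\|\le h^2$. By~\eqref{eq:errdist}, every inner point with $\err\ge1/h$
therefore satisfies $s_e\le5h^3\err$ for all edges $e$, and so
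$\Phi\ge-O(\rho\log h)$. At the cold start from Section~\ref{sec:prelims}, we
have $\Phi\le O(\rho\log h)$. The theorem thus applies with $T=O(\rho\log h)$.

The proof of Theorem~\ref{thm:potential} is unchanged if $\Phi$ has further
arguments that the method updates along with its steps, provided that the
Lipschitz bound and the lower bound hold for all their values. These arguments
could be a joint strategy, scaling factors for the offsets, or a record of
earlier iterates. The conclusion is then that the method stalls for some value of
these arguments.

\section{Discussion}\label{sec:discuss}

Objective improvement cannot be turned into an inner point method that is both
stable and polynomial, and neither can any other approach that moves through the
same polyhedron. As discounted payoff games are tractable, this is a limit of the
technique and not of the problem. It separates games from linear programs, and it
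carries over to turn-based stochastic games, which include our instances.

The scope of the result should be kept in mind. Theorem~\ref{thm:main} concerns
disturbed runs, and Theorem~\ref{thm:potential} provides a point at which the
potential stalls. Neither says that a particular algorithm, run in exact
arithmetic from a cold start, will meet such a point. By
Section~\ref{ssec:oneplayer}, no statement of that kind can hold for all methods.
Our theorems exclude polynomial bounds that tolerate small relative errors in the
offsets. A polynomial inner point method has to rely on the weight of an edge
being the same, to high precision, when the edge becomes tight again after having
been slack.

Our bound is superpolynomial, but it is not exponential. The factor $\log\log n$
in its exponent reflects that a binary search among polynomially many thresholds
ends after $O(\log n)$ probes. A first question is whether the bound can be
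raised to $n^{\Omega(\log n)}$ or beyond, or whether there is a stable
quasi-polynomial method.

A second question concerns other formulations. Our adversary exploits that a
single inner point cannot keep all cycles tight. A method that maintains many
inner points at once, and only has to tolerate errors that are small relative to
the offsets at all of them, is not covered. Such a method could still lead to a
polynomial algorithm with a small exponent.

\end{document}
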